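# Operator Splitting with Nonsummable Metric Changes for Monotone Affine Variational Inequalities over Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix splitting method of Eckstein and Ferris solves monotone affine variational inequalities using a fixed scaling matrix. The standard variable-metric theory lets this matrix vary, provided its changes are summable. We remove the summability requirement for solvable problems over polyhedra. Suppose the scaling matrices are bounded and uniformly positive definite, and the relaxation factors obey the usual restrictions. The iterates then converge linearly from every starting point whenever the total change in each window of order $\kappa^2$ iterations stays within a fixed budget. Here $\kappa$ is a Hoffman constant of the problem matrices and does not depend on the data vectors. Small relative errors may be charged to the same budget. We show that the order $\kappa^2$ cannot be lowered, and that for general closed convex sets no $\ell^p$ condition on the changes with $p>1$ suffices. The proof rests on a potential function that every polyhedral maximal monotone operator with a zero possesses, even without symmetry.

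*Key words:* Complementarity, Douglas–Rachford splitting, variable metric, error bounds.

---

Given an $n\times n$ matrix $M$, a vector $q$, and a closed convex set $\mathcal B\subseteq\Re^n$, the problem $\mathrm{avi}(M,q,\mathcal B)$ asks for $x\in\mathcal B$ with

$$\langle Mx+q,\,w-x\rangle\ge0\qquad\forall w\in\mathcal B. \tag{1}$$

We write $\mathrm{sol}(M,q,\mathcal B)$ for its solution set. Throughout, $M$ is positive semidefinite but possibly asymmetric.

Eckstein and Ferris [7] split $M=M_1+M_2$ into positive semidefinite parts, fix a symmetric positive definite *metric* $H$, and iterate

$$y^{k+1}=\mathrm{sol}\big(H+M_1,\ q+(M_2-H)x^k,\ \mathcal B\big), \tag{2}$$

$$x^{k+1}=x^k+2\lambda_k(H+M_2)^{-1}H(y^{k+1}-x^k). \tag{3}$$

Their Proposition 8 gives convergence on solvable problems when $\{\lambda_k\}\subset(0,1)$ is bounded away from 0 and 1, and admits $\lambda_k=1$ when $M_2$ is positive definite. The underlying result, their Proposition 6, permits summable errors in the manner of [6]. It permits errors that merely tend to zero when one operator is strongly monotone and Lipschitz.

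A good metric is seldom known in advance, so it is natural to revise it during the run; see [10, 16, 22] for rules of this kind. The general convergence theorems known to us for Douglas–Rachford splitting and the alternating direction method [1, 9, 10, 15, 16] assume

$$\sum_{k=0}^\infty\|H_{k+1}-H_k\|<\infty, \tag{4}$$

or a one-sided condition that implies (4) for bounded, uniformly positive definite matrices. Their measure of progress is the distance to a solution in the current metric, which every revision may increase [5]. Nonsummable relative errors have been accommodated through specially structured tests or corrective steps [8, 20].

For polyhedral problems and a fixed metric, convergence is known to be eventually linear [2, 21], and a linear rate can absorb small perturbations. That argument, however, either is local or gives a tolerance depending on $q$ and the starting point. For example, take $M=0$, $\mathcal B=[0,\infty)$, $H=1$ and $\lambda_k=1/2$. The method becomes $x^{k+1}=\max\{x^k-q,0\}$, whose contraction factor at $x^k=1$ tends to 1 as $q\downarrow0$. Such slow phases are studied in [14].

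This article shows that for polyhedral $\mathcal B$, and bounded, uniformly positive definite metrics, condition (4) is unnecessary. The total variation of the metric may grow *linearly* with $k$, at a rate that does not depend on $q$, on the right-hand sides defining $\mathcal B$, or on $x^0$. The solution set may be unbounded, and the metrics may be produced by any rule. In particular, $\|H_{k+1}-H_k\|\to0$ is enough. To our knowledge, no such result was available even for the monotone linear complementarity problem.

Section 1 develops the theory for a pair of polyhedral monotone operators. As in the analysis of symmetric matrix splitting by Luo and Tseng [17], we combine a descent property with a local error bound. The new ingredient is a substitute for the objective function that asymmetric problems lack.

Section 2 applies the theory to (2)–(3). Section 3 gives two examples, showing that the permitted rate of variation has the right order and that polyhedrality cannot be dropped. Section 4 concludes.

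## 1. Splitting Theory for Polyhedral Monotone Operators

### 1.1 A Potential Function

As in [7], we identify an operator with its graph. Norms are Euclidean or spectral, $\mathrm{sym}(G)\doteq\frac12(G+G^\top)$, and $\|v\|_H^2\doteq\langle v,Hv\rangle$.

An operator $S$ is *polyhedral* if it is a union of finitely many convex polyhedra $S_1,\dots,S_l$. We call $\kappa\ge1$ a *modulus* of $S$ if, for some such decomposition and every $i$,

$$(p,e)\in S_i,\ \ e'\in\operatorname{im}S_i\quad\Longrightarrow\quad\exists\,(p',e')\in S_i:\ \ \|p'-p\|\le\kappa\|e'-e\|. \tag{5}$$

Hoffman's theorem [13] bounds the distance from $z$ to a nonempty set $\{z'\mid Pz'\le d\}$ by $\|(Pz-d)^+\|$ times a constant depending only on $P$. Hence a modulus always exists. It can be chosen to depend only on the coefficient matrices of linear systems describing the $S_i$, and these systems may contain auxiliary variables.

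For the rest of this subsection, $S$ is polyhedral and maximal monotone, has modulus $\kappa$, and has a nonempty set of zeroes $Z\doteq S^{-1}(0)$.

Choose $\epsilon>0$ smaller than the distance from 0 to each closed set $\operatorname{im}S_i$ that misses 0. Then (5) gives Robinson's error bound [18]:

$$(p,e)\in S,\ \ \|e\|\le\epsilon\quad\Longrightarrow\quad\operatorname{dist}(p,Z)\le\kappa\|e\|. \tag{6}$$

The image of a maximal monotone operator has convex closure [19, Theorem 12.41]. Since $\operatorname{im}S$ is closed, it is convex. For $e,e'\in\operatorname{im}S$ we may therefore select $p(t)\in S^{-1}(e+t(e'-e))$ and set

$$L(e,e')\doteq\int_0^1\langle p(t),e'-e\rangle\,dt .$$

For any two selections $p,\tilde p$ and any $s<t$, monotonicity gives $\langle p(s),e'-e\rangle\le\langle\tilde p(t),e'-e\rangle$. Thus the integrand is nondecreasing, and it is independent of the selection outside a countable set. Consequently $L$ is well defined, changes sign when its arguments are exchanged, and is additive when a segment is subdivided. Moreover,

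$$\langle p,e'-e\rangle\le L(e,e')\le\langle p',e'-e\rangle\qquad\forall(p,e),(p',e')\in S. \tag{7}$$

For a subgradient operator, the integral around a closed polygon is zero. In our setting it is controlled by area.

**Lemma 1.** *If $e_0,e_1,e_2\in\operatorname{im}S$ span the triangle $\mathcal D$, then*

$$|L(e_0,e_1)+L(e_1,e_2)+L(e_2,e_0)|\le2\kappa\operatorname{area}(\mathcal D). \tag{8}$$

*Proof.* For collinear points, the sum vanishes by additivity.

Suppose next that $\mathcal D$ lies in a single set $\operatorname{im}S_i$ and has a right angle at $e_0$. By (5), there are $(p_j,e_j)\in S_i$ with $\|p_j-p_0\|\le\kappa\|e_j-e_0\|$. Because $S_i$ is convex, linear interpolation provides a selection on each side, so $L(e_j,e_m)=\frac12\langle p_j+p_m,e_m-e_j\rangle$. The sum in (8) then equals

$$\tfrac12\langle p_1-p_0,e_2-e_0\rangle-\tfrac12\langle p_2-p_0,e_1-e_0\rangle .$$

Its magnitude is at most $\kappa\|e_1-e_0\|\|e_2-e_0\|=2\kappa\operatorname{area}(\mathcal D)$.

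In general, $\mathcal D$ is covered by the closed convex polygons $\mathcal D\cap\operatorname{im}S_i$. Cut it along finitely many lines containing the boundaries of all these polygons in the plane of $\mathcal D$. Each resulting cell lies in a single set $\operatorname{im}S_i$. Divide the cells into triangles, and divide each triangle into two right triangles by the altitude to its longest side. Orient all pieces like $\mathcal D$. The integrals along interior segments cancel, so adding the bounds for the pieces gives (8). ■

We now define, on the graph of $S$,

$$\Phi(p,e)\doteq\langle p,e\rangle-L(0,e).$$

If $S=\partial f$, then $\Phi(p,e)=f(p)-\min f$. Radial integration is a classical way to extract a gradient part from a monotone map; see, for example, [3]. Here we apply it to the set-valued inverse, and Lemma 1 controls the remainder.

**Proposition 2.** *For all $(p,e),(p',e')\in S$,*

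$$0\le\Phi(p,e)\le\|e\|\operatorname{dist}(p,Z), \tag{9}$$

$$\Phi(p',e')\le\Phi(p,e)+\langle e',p'-p\rangle+\kappa\|e\|\|e'-e\|. \tag{10}$$

*Proof.* For $p^*\in Z$, (7) gives $\langle p^*,e\rangle\le L(0,e)\le\langle p,e\rangle$, which proves (9).

The triangle with vertices $0,e,e'$ has area at most $\frac12\|e\|\|e'-e\|$. Hence (8) and (7) give

$$L(0,e')\ge L(0,e)+\langle p,e'-e\rangle-\kappa\|e\|\|e'-e\|.$$

Subtracting this from $\langle p',e'\rangle$ yields (10). ■

Both inequalities are global. Neither involves the radius $\epsilon$ in (6).

### 1.2 Rachford-Class Splitting with Variable Metrics

Let $T_1,T_2$ be polyhedral maximal monotone operators on $\Re^n$, and suppose $X^*\doteq(T_1+T_2)^{-1}(0)$ is nonempty. Let $G_k$ be positive definite matrices, not necessarily symmetric, and put $H_k\doteq\mathrm{sym}(G_k)$.

We consider sequences $\{(y^k,a^k)\}\subset T_1$ and $\{(x^k,b^k)\}\subset T_2$ satisfying

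$$G_ky^{k+1}+a^{k+1}=G_kx^k-b^k+s^k, \tag{11}$$

$$G_k^\top x^{k+1}+b^{k+1}=G_k^\top x^k+b^k+2\lambda_kH_k(y^{k+1}-x^k)+t^k, \tag{12}$$

where the errors obey

$$\|s^k\|+\|t^k\|\le\sigma_k\|y^{k+1}-x^k\|+\alpha_k,\qquad\sigma_k,\alpha_k\ge0. \tag{13}$$

For $G_k\equiv I$ and $\sigma_k\equiv0$, this is the iteration of [7, Proposition 6]. We assume that for some $\chi\ge2$:

**(A1)** For all $k$, $\ \|G_k\|\le\chi$, $\ H_k\succeq\chi^{-1}I$, $\ \sigma_k\le1/(2\chi)$, and $1/\chi\le\lambda_k\le1$.

**(A2)** Either $\lambda_k\le1-1/\chi$ for all $k$, or $T_2$ is Lipschitz with constant $\chi$ and strongly monotone with constant $1/\chi$.

The quantity to be budgeted is

$$\eta_k\doteq\|G_{k+1}-G_k\|+\sigma_k .$$

We apply Section 1.1 to the standard primal-dual operator (see, for example, [4])

$$S\doteq\big\{\big((y,b),(a+b,\,x-y)\big)\ \big|\ (y,a)\in T_1,\ (x,b)\in T_2\big\}. \tag{14}$$

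It is polyhedral, and it is maximal monotone because it is the sum of $T_1\times T_2^{-1}$ and a skew-symmetric linear map. Its set of zeroes is $Z=\{(x,b)\in T_2\mid -b\in T_1(x)\}$, whose first components form $X^*$. Let $\kappa$ be a modulus of $S$. Note that $S$, $\kappa$ and $\Phi$ do not depend on the metrics.

Below, $C$ denotes positive constants depending only on $\chi$. We repeatedly use the following fact, obtained by taking an inner product with $u$:

$$\mathrm{sym}(G)\succeq\chi^{-1}I,\ \ \langle u,u'\rangle\ge0\quad\Longrightarrow\quad\|u\|\le\chi\|Gu+u'\|. \tag{15}$$

It is convenient to move all the error into the second step. Let $(\bar y^k,\bar a^k)\in T_1$ solve (11) with $s^k=0$. This pair exists and is unique, since $G_k+T_1$ is maximal and strongly monotone. Define

$$v^k\doteq x^k-\bar y^k,\qquad r_k\doteq\|v^k\|_{H_k}.$$

By (15), $\|y^{k+1}-\bar y^k\|\le\chi\|s^k\|$. Since $\chi\sigma_k\le\frac12$, (13) then implies $\|s^k\|+\|t^k\|\le2(\sigma_k\|v^k\|+\alpha_k)$. With $w^k\doteq t^k+2\lambda_kH_k(y^{k+1}-\bar y^k)$, we obtain

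$$\bar a^k+b^k=G_kv^k,\qquad G_k^\top(x^{k+1}-x^k)+b^{k+1}-b^k=-2\lambda_kH_kv^k+w^k, \tag{16}$$

$$\|w^k\|\le C(\sigma_kr_k+\alpha_k),\qquad\|y^{k+1}-x^k\|\le C(r_k+\alpha_k). \tag{17}$$

The points $p^k\doteq(\bar y^k,b^k)$ and $e^k\doteq(G_kv^k,v^k)$ satisfy $(p^k,e^k)\in S$ and $\|e^k\|\le Cr_k$. Finally, put

$$\Phi_k\doteq\Phi(p^k,e^k),\qquad\xi_k\doteq\eta_kr_k^2+\alpha_k(r_k+\alpha_k).$$

**Lemma 3.** *Under (A1)–(A2), there is $C_0\ge1$, depending only on $\chi$, such that for all $k$,*

$$\|x^{k+1}-x^k\|+\|b^{k+1}-b^k\|+\|v^{k+1}-v^k\|\le C_0(r_k+\alpha_k), \tag{18}$$

$$r_{k+1}^2+C_0^{-1}\|v^{k+1}-v^k\|^2\le r_k^2+C_0\xi_k, \tag{19}$$

$$\Phi_{k+1}\le\Phi_k-\chi^{-1}r_k^2+C_0\kappa^2\big(\|v^{k+1}-v^k\|^2+\xi_k\big). \tag{20}$$

*Proof.* We drop the index $k$, write $\Delta$ for the change from $k$ to $k+1$, and let $E=G_{k+1}-G_k$. Monotonicity gives $\langle\Delta x,\Delta b\rangle\ge0$ and $\langle\Delta\bar y,\Delta\bar a\rangle\ge0$.

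By (15)–(17), $\|\Delta x\|\le C(r+\alpha)$, and then (16) bounds $\|\Delta b\|$ in the same way. The first equation of (16) gives

$$G_{k+1}\Delta\bar y+\Delta\bar a=G_{k+1}\Delta x-\Delta b+Ev,$$

so $\|\Delta\bar y\|\le C(r+\alpha)$ by (15). As $\Delta v=\Delta x-\Delta\bar y$, this proves (18).

Next, $\Delta\bar a=G\Delta v-\Delta b+Ev^{k+1}$. Therefore

$$0\le\langle\Delta\bar y,\Delta\bar a\rangle=\langle G^\top\Delta x+\Delta b,\Delta v\rangle-\|\Delta v\|_H^2-\langle\Delta x,\Delta b\rangle+\langle\Delta\bar y,Ev^{k+1}\rangle .$$

Substituting (16) and the identity $2\langle Hv,\Delta v\rangle=\|v^{k+1}\|_H^2-r^2-\|\Delta v\|_H^2$, we find

$$\lambda\big(\|v^{k+1}\|_H^2-r^2\big)+D\le\langle w,\Delta v\rangle+\langle\Delta\bar y,Ev^{k+1}\rangle\le C\xi, \tag{21}$$

where $D\doteq(1-\lambda)\|\Delta v\|_H^2+\langle\Delta x,\Delta b\rangle\ge0$. The last inequality uses (17), (18) and $\eta\le2\chi+1$.

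We claim that $\|\Delta v\|^2\le C(D+\xi)$. Under the first alternative of (A2), this is immediate. Under the second, $\|\Delta b\|\le\chi\|\Delta x\|$, so (16) gives $r\le C(\|\Delta x\|+\|w\|)$. Since also $\|\Delta x\|^2\le\chi\langle\Delta x,\Delta b\rangle$, we get from (18) that

$$\|\Delta v\|^2\le C\big(\|\Delta x\|^2+\|w\|^2+\alpha^2\big)\le C(D+\xi).$$

This proves the claim. In addition,

$$r_{k+1}^2\le\|v^{k+1}\|_H^2+\eta\|v^{k+1}\|^2\le\|v^{k+1}\|_H^2+C\xi .$$

Dividing (21) by $\lambda\in[1/\chi,1]$ now yields (19).

For the last assertion, (10) gives

$$\Delta\Phi\le\langle e,\Delta p\rangle+\|\Delta e\|\big(\|\Delta p\|+\kappa\|e\|\big).$$

By (16),

$$\langle e,\Delta p\rangle=\langle Gv,\Delta x-\Delta v\rangle+\langle v,\Delta b\rangle=-2\lambda r^2+\langle v,w\rangle-\langle Gv,\Delta v\rangle .$$

We also have $\|\Delta e\|\le C\|\Delta v\|+\eta\|v\|$ and $\|\Delta p\|\le C(r+\alpha)$. Hence

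$$\Delta\Phi\le-2\chi^{-1}r^2+C\kappa\xi+C\kappa(r+\alpha)\|\Delta v\|.$$

By Young's inequality, the final term is at most $\chi^{-1}(r^2+\alpha^2)+C\kappa^2\|\Delta v\|^2$. Since $\alpha^2\le\xi$, (20) follows. ■

With a fixed metric and no errors, (19) is the familiar monotonicity of the Douglas–Rachford residual; compare [11]. Inequality (20) complements it: when the residual vector changes little, the potential falls. A weighted sum of the two gives the main result.

**Proposition 4.** *For every $\chi\ge2$ and $\Gamma>0$ there is a constant $K=K(\chi,\Gamma)>1$ with the following property. Let $T_1,T_2$ be polyhedral maximal monotone operators with $X^*\ne\varnothing$, and let $\kappa$ be a modulus of (14). Suppose that (11)–(13) and (A1)–(A2) hold, and that for some integer $N\ge K\kappa^2$,*

$$\sum_{k=m}^{m+N-1}\big(\|G_{k+1}-G_k\|+\sigma_k\big)\le\Gamma \tag{22}$$

*for all sufficiently large $m$. Then, from any starting point:*

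1. *If $\alpha_k\to0$, then $\operatorname{dist}(x^k,X^*)\to0$ and $y^{k+1}-x^k\to0$.*
2. *If $\sum_k\alpha_k<\infty$, then $\{x^k\}$ and $\{y^k\}$ converge to some $x^*\in X^*$.*
3. *If $\alpha_k\equiv0$, then $\limsup_k\|x^k-x^*\|^{1/k}\le1-1/(K\kappa^2)$.*

*If (22) holds for all $m\ge0$, and $R\doteq\operatorname{dist}((x^0,b^0),Z)$, then also*

$$\sum_{k=0}^\infty\|y^{k+1}-x^k\|^2\le K\kappa^2R^2+K\kappa^4\sum_{k=0}^\infty\alpha_k^2 . \tag{23}$$

*Proof.* After discarding finitely many iterations, we may assume that (22) holds for all $m\ge0$. The constants $K_1,K_2,K_3\ge1$ below depend only on $\chi$ and $\Gamma$.

To spread each change over a window, we use weights of the kind suggested by average dwell-time arguments for switched systems [12]:

$$\omega_k\doteq\sup_{l\ge k}\ \exp\Big(2C_0\sum_{j=k}^{l-1}(\eta_j-\Gamma/N)\Big),\qquad\Omega\doteq\exp(2C_0\Gamma).$$

By (22), $\sum_{j=k}^{l-1}\eta_j\le\Gamma+\Gamma(l-k)/N$, so $1\le\omega_k\le\Omega$. The definition also gives

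$$\omega_{k+1}(1+2C_0\eta_k)\le\omega_k\Omega^{1/N}\le\omega_k+\Omega^2/N .$$

Let $V_k\doteq\Phi_k+C_0^2\kappa^2\omega_kr_k^2$. By (9), $V_k\ge r_k^2$. Multiply (19) by $C_0^2\kappa^2\omega_{k+1}$ and add (20). As $\omega_{k+1}\ge1$, the terms in $\|v^{k+1}-v^k\|^2$ can be dropped, leaving

$$\begin{aligned}V_{k+1}&\le\Phi_k-\chi^{-1}r_k^2+C_0^2\kappa^2\omega_{k+1}\big(r_k^2+2C_0\xi_k\big)\\&\le V_k-\big(\chi^{-1}-C_0^2\Omega^2\kappa^2/N\big)r_k^2+2C_0^3\Omega\kappa^2\alpha_k(r_k+\alpha_k).\end{aligned}$$

Require $K\ge2\chi C_0^2\Omega^2$. The factor in parentheses before $r_k^2$ is then at least $1/(2\chi)$, and Young's inequality gives

$$V_{k+1}\le V_k-\frac{r_k^2}{4\chi}+K_1\kappa^4\alpha_k^2 . \tag{24}$$

Let $(\hat x,\hat b)\in Z$ be nearest to $(x^0,b^0)$. Then

$$G_0(\bar y^0-\hat x)+(\bar a^0+\hat b)=G_0(x^0-\hat x)-(b^0-\hat b),$$

so (15) gives $\|\bar y^0-\hat x\|\le CR$, and hence $r_0\le CR$. By (9), $V_0\le K_2\kappa^2R^2$. Summing (24) and using (17) proves (23) for $K$ large enough.

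Now choose $\bar r>0$ so that $r_k\le\bar r$ implies $\|e^k\|\le\epsilon$. For such $k$, (6) and (9) give $V_k\le K_3\kappa^2r_k^2$. Put $\beta=\bar r^2/(4\chi)$ and $\theta=1/(4\chi K_3\kappa^2)$. Then (24) implies, for every $k$,

$$V_{k+1}\le V_k-\min\{\beta,\theta V_k\}+K_1\kappa^4\alpha_k^2 .$$

Suppose $\alpha_k\to0$, so that the last term is eventually at most $\beta/2$. From then on, $V_k$ falls by at least $\beta/2$ per step while it exceeds $\beta/\theta$. Once $V_k\le\beta/\theta$, this bound persists. Hence, for all large $k$,

$$\sqrt{V_{k+1}}\le(1-\theta/2)\sqrt{V_k}+\sqrt{K_1}\,\kappa^2\alpha_k . \tag{25}$$

It follows that $V_k\to0$, and therefore $r_k\to0$. Statement 1 now follows from (6) and (17).

If $\{\alpha_k\}$ is summable, then by (25) so are $\{\sqrt{V_k}\}$ and $\{r_k\}$. By (18), $\{x^k\}$ converges. Statement 1 shows that its limit lies in the closed set $X^*$ and is also the limit of $\{y^k\}$.

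If $\alpha_k\equiv0$, then (18) and (25) give

$$\|x^k-x^*\|\le C_0\sum_{j\ge k}r_j=O\big((1-\theta/2)^k\big).$$

Taking $K\ge8\chi K_3$ proves statement 3. ■

Statement 1 cannot be strengthened to convergence of $\{x^k\}$. When $T_1=T_2=0$, vanishing errors alone can move the iterates without limit inside $X^*$.

## 2. Matrix Splitting for Monotone Affine Variational Inequalities

Let $\mathcal B=\{x\mid Ax\le d\}$, with normal cone operator $N_{\mathcal B}$. Following [7], we take

$$T_1(x)=M_1x+q+N_{\mathcal B}(x),\qquad T_2(x)=M_2x .$$

The recursions (11)–(12) become

$$y^{k+1}=\mathrm{sol}\big(G_k+M_1,\ q+(M_2-G_k)x^k-s^k,\ \mathcal B\big), \tag{26}$$

$$x^{k+1}=x^k+(G_k^\top+M_2)^{-1}\big(2\lambda_kH_k(y^{k+1}-x^k)+t^k\big). \tag{27}$$

With symmetric $G_k$ and no errors, this is exactly (2)–(3) with $H$ replaced by $H_k$. With $M_1=0$ and $G_k=B_k$, it is the asymmetric scheme (33)–(34) of [7], in which the splitting $M=B_k+C_k$ may now change at every iteration.

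**Proposition 5.** *Let $M_1,M_2$ be positive semidefinite, let $M=M_1+M_2$, and let $A$ be any matrix with $n$ columns. There is $\kappa\ge1$, depending only on $M_1$, $M_2$ and $A$, such that the following holds for every $x^0$ and all $q,d$ with $\mathrm{sol}(M,q,\mathcal B)\ne\varnothing$.*

*Let (26)–(27) be run under (13) and (A1). Assume either that $\lambda_k\le1-1/\chi$ for all $k$, or that $\mathrm{sym}(M_2)\succeq\chi^{-1}I$ and $\|M_2\|\le\chi$. If (22) holds for some $N\ge K(\chi,\Gamma)\kappa^2$ and all large $m$, then statements 1–3 of Proposition 4 hold with $X^*=\mathrm{sol}(M,q,\mathcal B)$.*

*In particular, the requirement (22) is met if $\sigma_k\to0$ and either*

*(a) $\|G_{k+1}-G_k\|\to0$, or*

*(b) $G_k$ changes only at iterations whose spacing tends to infinity.*

*Proof.* Both operators are polyhedral and maximal monotone, the zeroes of their sum are the solutions of (1), and (A2) holds.

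The operator (14) is a union of polyhedra indexed by the subsets $J$ of rows of $A$. The piece for $J$ consists of all $((y,b),(e_1,e_2))$ such that, for some $\mu\ge0$,

$$e_1=M_1y+q+A_J^\top\mu+b,\qquad b=M_2(y+e_2),\qquad A_Jy=d_J,\qquad Ay\le d .$$

The vectors $q$ and $d$ enter only as constant terms. Hoffman's theorem thus provides a single modulus $\kappa$ for all $q$ and $d$, and Proposition 4 applies.

Under (a) or (b), take $\Gamma=2\chi+1$ and $N=\lceil K(\chi,\Gamma)\kappa^2\rceil$. In case (a), the sum in (22) tends to zero. In case (b), every sufficiently late window contains at most one change, of size at most $2\chi$, and its values of $\sigma_k$ add to at most 1. ■

Conditions (a) and (b) can be enforced without knowing $\kappa$. The proof also shows that in (b) a fixed spacing of $N$ iterations is enough, so the metric may be reset periodically, forever, to any matrix allowed by (A1).

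The discrete-time optimal control problems of [7, Section 3] fit this framework when their control sets are boxes. Their fixed initial states, linear costs and finite bounds enter only through $q$ and $d$. For a given splitting and given $\chi$, one spacing therefore serves all solvable instances that share the same matrices.

## 3. Limits of the Convergence Theory

Both examples in this section use symmetric metrics, exact steps, $M_1=M$, $M_2=0$ and $\lambda_k\equiv\frac12$. Then $x^{k+1}=y^{k+1}$ is the unique point satisfying

$$H_k(x^k-x^{k+1})\in Mx^{k+1}+q+N_{\mathcal B}(x^{k+1}). \tag{28}$$

### 3.1 The Length of the Window

Plane rotations are a standard source of instability for inexact proximal methods; see [20]. They also show how fast a metric may vary.

**Proposition 6.** *For every $\kappa\ge2$ there is a monotone problem (1) with $\mathcal B=\Re^2$ and unique solution 0, for which (14) has modulus $\kappa$ and the following holds. Some symmetric matrices with $\frac12I\preceq H_k\preceq\frac32I$ and $\|H_{k+1}-H_k\|\le2/\kappa^2$ produce iterates (28) with $\|x^k\|=1$ for all $k$.*

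*Proof.* Identify $\Re^2$ with $\mathbb C$, and let $Mx=ix/\kappa$ and $q=0$. The operator (14) is the subspace of all $((y,0),(My,e_2))$, which has modulus $\kappa$.

Choose $\theta\in(0,\pi)$ with $2\sin(\theta/2)=1/\kappa$, and set

$$x^k=\exp(-ik\theta),\qquad u^k=\kappa(x^k-x^{k+1})=i\exp(i\theta/2)\,x^{k+1}.$$

Let $\beta=\exp(-i\theta/2)-1$, so that $|\beta|\le1/\kappa$, and define

$$H_kz=z+\beta\,(u^k)^2\,\bar z .$$

This real-linear map is symmetric, with eigenvalues $1\pm|\beta|$. Since $|u^k|=1$, we have $H_ku^k=(1+\beta)u^k=ix^{k+1}$, which is (28). Finally,

$$\|H_{k+1}-H_k\|=|\beta|\,|\exp(-2i\theta)-1|\le2/\kappa^2 .\qquad■$$

In this example, (A1)–(A2) hold with $\chi=2$, and (22) holds whenever $N\le\Gamma\kappa^2/2$. The window length in Proposition 4 is therefore optimal up to a factor depending only on $\chi$ and $\Gamma$.

### 3.2 Nonpolyhedral Sets

For general closed convex sets, the exponent 1 in (4) cannot be raised.

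**Proposition 7.** *For every $p>1$ there is a solvable monotone problem (1) in $\Re^5$, together with bounded, uniformly positive definite symmetric matrices $H_k$, such that $\sum_k\|H_{k+1}-H_k\|^p<\infty$ and some sequence satisfying (28) has $\|x^k\|\to\infty$.*

*Proof.* Fix $0<\gamma<1-1/p$. For $s>0$, let

$$f(s)=s^{1+\gamma}-(1+\gamma)s+\gamma,\qquad g(s)=\min\big\{|s^\gamma-s|,\ (s^\gamma-s)^2/s\big\}.$$

The function $f$ is positive except for a zero of order exactly two at $s=1$. It tends to $\gamma$ as $s\to0$, and it grows superlinearly. The function $g$ is bounded near 0, is $O((s-1)^2)$ near 1, and is at most $s$ for $s\ge1$. Hence $g\le af$ for some $a\ge1$. With $c=a(1+\gamma)$, we obtain

$$|cs+i(s^\gamma-s)|\le cs+g(s)\le as^{1+\gamma}+c-a . \tag{29}$$

The outer inequality also holds at $s=0$.

Identify $\Re^5$ with $\mathbb C\times\mathbb C\times\Re$, and let $U_\varphi$ multiply both complex coordinates by $\exp(i\varphi)$. Define

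$$M(z_1,z_2,t)=(iz_2,iz_1,0),\qquad q=(0,0,1),\qquad X(r)=(r,\,r^\gamma,\,ar^{1+\gamma}).$$

Let $\mathcal B$ be the closed convex hull of all points $U_\varphi X(r)$ with $r\ge0$. The map $M$ is skew-symmetric, and the problem is invariant under every $U_\varphi$. The origin is a solution, because $t\ge0$ on $\mathcal B$.

For $r>0$, put $\nu(r)=((c+i)r^\gamma,\,-ir,\,-1)$. By (29), for all $s\ge0$ and all $\varphi$,

$$\langle\nu(r),U_\varphi X(sr)\rangle\le r^{1+\gamma}\big(|cs+i(s^\gamma-s)|-as^{1+\gamma}\big)\le(c-a)r^{1+\gamma}=\langle\nu(r),X(r)\rangle .$$

Thus $\nu(r)\in N_{\mathcal B}(X(r))$. Moreover,

$$MX(r)+q+\nu(r)=r^\gamma h,\qquad h\doteq(c+2i,\,0,\,0). \tag{30}$$

Now let $x^k=U_{\varphi_k}X(k)$, where $\varphi_0=0$ and $\varphi_k=\varphi_{k-1}-k^{\gamma-1}$. Then $x^{k-1}-x^k=k^\gamma U_{\varphi_k}u^k$, with $u^k=F(k^{\gamma-1},k^{-\gamma},k^{-1})$ and

$$F(\theta,\mu,\tau)=\Big(\frac{\exp(i\theta)-1}{\theta}-\mu\exp(i\theta),\ \ (1-\tau)^\gamma\exp(i\theta)-1,\ \ a\,\frac{(1-\tau)^{1+\gamma}-1}{\tau}\Big).$$

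The function $F$ extends smoothly to a neighborhood of the origin, where it takes the value $u^\infty=(i,0,-c)$. Hence $u^k\to u^\infty$ and $\|u^{k+1}-u^k\|=O(1/k)$.

Since $\langle h,u^\infty\rangle=2>0$, the BFGS matrix

$$W(u)=I-\frac{uu^\top}{\|u\|^2}+\frac{hh^\top}{\langle h,u\rangle},$$

formed in real coordinates, is smooth and positive definite near $u^\infty$. It satisfies $W(u)u=h$.

For large $k$, set $H_{k-1}=U_{\varphi_k}W(u^k)U_{\varphi_k}^\top$. These matrices are bounded and uniformly positive definite. They satisfy $H_{k-1}(x^{k-1}-x^k)=k^\gamma U_{\varphi_k}h$, so (30) and rotational invariance give (28).

Finally, $\|H_{k+1}-H_k\|=O(k^{\gamma-1})$, which is $p$-summable because $p(1-\gamma)>1$, whereas $\|x^k\|\ge k$. Starting the iteration at a sufficiently large index completes the proof. ■

## 4. Conclusion

For solvable monotone affine variational inequalities over polyhedra, the splitting method of [7] needs neither a fixed metric nor summable changes of metric. Within a bounded, uniformly positive definite family, it tolerates persistent changes and relative errors of order $\kappa^{-2}$ per iteration, uniformly in the data vectors and the starting point, and it still converges linearly. This order is the best possible for changes of metric. Over general convex sets, even vanishing changes can cause divergence.

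We have not tried to optimize $K(\chi,\Gamma)$, and Hoffman constants can be large and hard to compute. Conditions (a) and (b) of Proposition 5, which involve neither constant, are thus the easiest to use in practice. The results show that a broad class of tuning rules is safe, but they do not say which rule is fastest.

## References

1. F. ATENAS, H.H. BAUSCHKE, M.N. DAO, and M.K. TAM, 2025. Relocated Fixed-Point Iterations with Applications to Variable Stepsize Resolvent Splitting, arXiv preprint.
2. T. ASPELMEIER, C. CHARITHA, and D.R. LUKE, 2016. Local Linear Convergence of the ADMM/Douglas–Rachford Algorithms without Strong Convexity and Application to Statistical Imaging, *SIAM Journal on Imaging Sciences 9*, 842–868.
3. J.M. BORWEIN and H. WIERSMA, 2007. Asplund Decomposition of Monotone Operators, *SIAM Journal on Optimization 18*, 946–960.
4. L.M. BRICEÑO-ARIAS and P.L. COMBETTES, 2011. A Monotone+Skew Splitting Model for Composite Monotone Inclusions in Duality, *SIAM Journal on Optimization 21*, 1230–1250.
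5. P.L. COMBETTES and B.C. VŨ, 2013. Variable Metric Quasi-Fejér Monotonicity, *Nonlinear Analysis 78*, 17–31.
6. J. ECKSTEIN and D.P. BERTSEKAS, 1992. On the Douglas–Rachford Splitting Method and the Proximal Point Algorithm for Maximal Monotone Operators, *Mathematical Programming 55*, 293–318.
7. J. ECKSTEIN and M.C. FERRIS, 1998. Operator-Splitting Methods for Monotone Affine Variational Inequalities, with a Parallel Application to Optimal Control, *INFORMS Journal on Computing 10*, 218–235.
8. J. ECKSTEIN and W. YAO, 2018. Relative-Error Approximate Versions of Douglas–Rachford Splitting and Special Cases of the ADMM, *Mathematical Programming 170*, 417–444.
9. B.S. HE, L.-Z. LIAO, D. HAN, and H. YANG, 2002. A New Inexact Alternating Directions Method for Monotone Variational Inequalities, *Mathematical Programming 92*, 103–118.
10. B.S. HE, H. YANG, and S.L. WANG, 2000. Alternating Direction Method with Self-Adaptive Penalty Parameters for Monotone Variational Inequalities, *Journal of Optimization Theory and Applications 106*, 337–356.
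11. B.S. HE and X. YUAN, 2015. On the Convergence Rate of Douglas–Rachford Operator Splitting Method, *Mathematical Programming 153*, 715–722.
12. J.P. HESPANHA and A.S. MORSE, 1999. Stability of Switched Systems with Average Dwell-Time, *Proceedings of the 38th IEEE Conference on Decision and Control*, 2655–2660.
13. A.J. HOFFMAN, 1952. On Approximate Solutions of Systems of Linear Inequalities, *Journal of Research of the National Bureau of Standards 49*, 263–265.
14. S. KANG and H. YANG, 2026. Afterimage Slow Regions in First-Order Methods for Linear Conic Programming, arXiv:2609.09449.
15. S. KONTOGIORGIS and R.R. MEYER, 1998. A Variable-Penalty Alternating Directions Method for Convex Optimization, *Mathematical Programming 83*, 29–53.
16. D.A. LORENZ and Q. TRAN-DINH, 2019. Non-Stationary Douglas–Rachford and Alternating Direction Method of Multipliers: Adaptive Step-Sizes and Convergence, *Computational Optimization and Applications 74*, 67–92.
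17. Z.-Q. LUO and P. TSENG, 1992. Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem, *SIAM Journal on Optimization 2*, 43–54.
18. S.M. ROBINSON, 1981. Some Continuity Properties of Polyhedral Multifunctions, *Mathematical Programming Study 14*, 206–214.
19. R.T. ROCKAFELLAR and R.J.-B. WETS, 1998. *Variational Analysis*, Springer, Berlin.
20. M.V. SOLODOV and B.F. SVAITER, 1999. A Hybrid Projection-Proximal Point Algorithm, *Journal of Convex Analysis 6*, 59–70.
21. K. VAN TREEK, J.F. PEÑA, J.C. VERA, and L.F. ZULUAGA, 2025. Linear Convergence and Error Bounds for Optimization Without Strong Convexity, arXiv:2510.27540.
22. W. ZHANG, W. GAO, and M. UDELL, 2026. Operator Splitting Methods with Online Scaling, arXiv:2609.10732.
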